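# Near-Optimal Proper Learning of Halfspaces Under Targeted Poisoning via Lewis Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a targeted poisoning attack, an adversary who knows the test point replaces an $\eta$ fraction of the training set. For halfspaces in dimension $d$, every learner can be forced to have error $\Omega(d\eta)$, while the best published bound for a learner that outputs a halfspace is $O(d^3\eta)$. This paper closes this gap, up to logarithmic factors, for data of finite precision. When the features are $b$-bit integers, we provide a proper learner with error $O(d\eta\log^6(db/\eta))$ for every realizable distribution, without a margin assumption. For real-valued features, the bound depends on the margin $\rho$ only through $\log\log(1/\rho)$. In the agnostic setting, the learner attains excess error $\widetilde O(\sqrt{d\eta})$, which is also optimal up to logarithmic factors. The learner is randomized, and the adversary is allowed to see its random seed. It is an exponential mechanism whose prior is defined by the volume of a data-dependent Lewis ellipsoid.

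## 1. Introduction

Hanneke et al. (2022) determined how much harm an adversary can do by altering a training set with one test point in mind. If an $\eta$ fraction of the examples can be replaced, then the optimal error for a class of VC dimension $d$ is $\Theta(d\eta)$ in the realizable setting. Their learner is a majority vote, so its output need not belong to the class. For halfspaces they also provide a *proper* learner, *i.e.*, one that outputs a halfspace. Its error is $O(d^3\eta)$, and they leave open the correct dependence on $d$. This bound is vacuous once $\eta$ exceeds $d^{-3}$, whereas a majority vote tolerates $\eta$ of order $1/d$.

This paper shows that the correct dependence is linear, up to logarithmic factors, for data of finite precision. On the Boolean cube, for example, the proposed learner has error $O(d\eta\log^6(d/\eta))$ for every distribution and every target halfspace. With $b$-bit features the logarithm becomes $\log(db/\eta)$. The learner also has a stronger stability property: for every dataset, the expected number of different outputs that an adversary can induce is at most two.

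Our starting point is the exponential mechanism of McSherry and Talwar (2007), with the draws for all datasets coupled through one seed. With a fixed prior on the weight vector, this approach gives error $O(d\eta\log(1/\rho))$ at margin $\rho$. Halfspaces on the Boolean cube can have margin $d^{-\Omega(d)}$ (Håstad, 1994), so this bound is at least quadratic in $d$. We instead use a prior that adapts to the data. The difficulty is that the adversary can then attack the prior.

The prior density at a weight vector $w$ is roughly the reciprocal volume of an ellipsoid around $w$. This ellipsoid is chosen to be as large as possible, subject to a penalty for crossing the hyperplanes defined by the examples. Its volume is insensitive to deletions unless it is held in place, in some direction, by only a few examples. Our main technical result shows that, at a typical draw of the mechanism, there is no such direction. The proof shows that the expected excess of the penalties over a threshold is halved each time the threshold is raised slightly.

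The results have three limitations. The learner is not computationally efficient, and it uses a random seed, although this seed is public. Also, for arbitrary real-valued data the bound retains a doubly logarithmic dependence on the margin.

Section 2 provides the model, the coupling, and related work. Section 3 derives the required properties of the ellipsoids. Section 4 describes the learner and bounds its error, and Section 5 concludes.

### 1.1. Notation

Logarithms are natural, $(t)_+=\max(t,0)$, and $O(\cdot)$ hides only absolute constants. Let $\|\cdot\|$ denote the Euclidean norm, and, for a positive definite matrix $Q$, let $\|a\|_Q=\sqrt{a^\top Qa}$. We use $\preceq$ for the positive semidefinite order, and we apply scalar functions to symmetric matrices through their eigenvalues. Two nonnegative functions that appear throughout are

$$\psi(s)=s-1-\log s,\qquad D(Q)=\tfrac12(\operatorname{tr}Q-d-\log\det Q).$$

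Let $\operatorname{vol}(b_i:i\in B)$ denote the $|B|$-dimensional volume of the parallelepiped spanned by the listed vectors, with value one when $B$ is empty. The Cauchy–Binet formula gives

$$\det\Big(I+\sum_i b_ib_i^\top\Big)=\sum_B\operatorname{vol}(b_i:i\in B)^2.$$

Lastly, let $\varphi(u)=e^{-\|u\|}/(d!\,c_d)$, where $c_d$ is the volume of the unit ball in $\mathbb R^d$. This is a probability density. We use $U$ for a random vector with this density, and note that $\mathbb E\|U\|=d$.

## 2. Preliminaries

### 2.1. Targeted Poisoning

Examples are pairs $(x,y)$ with $x\in\mathbb R^d\setminus\{0\}$ and $y\in\{-1,1\}$. The halfspace with weight vector $w$ predicts $1$ if $\langle w,x\rangle\geq0$ and $-1$ otherwise. Affine halfspaces are obtained by fixing the last feature at one.

**Definition 1.** (Hanneke et al., 2022) Let $S$ consist of $n$ independent draws from $\mathcal D$, and let $(x,y)$ be one more draw. The *adversarial risk* of a randomized learner is the probability, over $S$, $(x,y)$, and the seed, that there exists a dataset $S'$, obtained by replacing at most $\eta n$ examples of $S$, on which the learner outputs a hypothesis that misclassifies $(x,y)$.

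Note that $S'$ may depend on both the test point and the seed. We will bound the probability of a measurable event that contains the event in this definition.

From here on, we represent each example by the unit vector $a=yx/\|x\|$, and each dataset by a multiset of unit vectors. A misclassification implies $\langle a,w\rangle\leq0$. We say that $S$ and $S'$ are *$k$-close* if $|S\setminus S'|\leq k$ and $|S'\setminus S|\leq k$. Our benchmark is

$$\mathrm{OPT}_\rho(\mathcal D)=\inf_{\|w\|=1}\mathbb P_{a\sim\mathcal D}\big(\langle a,w\rangle<\rho\big).$$

The following standard lemma shows that, on a grid, this benchmark is no larger than the error of the best halfspace for a suitable $\rho$.

**Lemma 1.** *Let $d\geq2$, $b\geq1$, and $\mathcal X_b=\{-2^b,\dots,2^b\}^{d-1}\times\{1\}$. For any labeling $y(\cdot)$ of $\mathcal X_b$ by a halfspace, there is a unit vector $w$ such that $y(x)\langle w,x\rangle/\|x\|\geq(2^b\sqrt d)^{-(d+2)}$ for all $x\in\mathcal X_b$.*

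*Proof.* The system $y(x)\langle w,x\rangle\geq1$, $x\in\mathcal X_b$, is feasible, since we can increase the intercept slightly and then rescale. Since $\mathcal X_b$ spans $\mathbb R^d$, the feasible set has a vertex. By Cramer's rule and Hadamard's inequality, each coordinate of this vertex has absolute value at most $(2^b\sqrt d)^d$. The result follows from normalizing the vertex and using $\|x\|\leq2^b\sqrt d$. ∎

### 2.2. Selection with a Public Seed

We use the Poisson functional representation of Li and El Gamal (2018). The seed consists of independent draws $W_1,W_2,\dots$ from $\varphi$ and, independently, the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process. For a bounded function $g>0$, let $\operatorname{Sel}(g)=W_j$, where $j$ is the first index that minimizes $T_j/g(W_j)$. This minimum is attained because $T_j\to\infty$ almost surely.

**Lemma 2.** *Let $0<g_-\leq g_+$ be bounded measurable functions, and let*

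$$\mathcal W=\{W_j:\ T_j/g_+(W_j)\leq T_{j'}/g_-(W_{j'})\text{ for all }j'\neq j\}.$$

*Then $\operatorname{Sel}(g)\in\mathcal W$ whenever $g_-\leq g\leq g_+$. Also, for any measurable $h\geq0$,*

$$\mathbb E\sum_{w\in\mathcal W}h(w)=\frac{\int h\,g_+\,\varphi}{\int g_-\,\varphi}.$$

*Proof.* The first claim is immediate from the definition of $\operatorname{Sel}$. The pairs $(W_j,T_j)$ form a Poisson process with intensity $\varphi(w)\,dw\,dt$. Thus, the probability that no pair satisfies $T_j/g_-(W_j)<c$ is $\exp(-c\int g_-\varphi)$. By the Mecke formula (Last and Penrose, 2017), the expectation equals

$$\int\!\!\int_0^\infty h(w)\exp\Big(-\frac{t}{g_+(w)}\int g_-\varphi\Big)\,dt\,\varphi(w)\,dw,$$

and integrating over $t$ gives the result. ∎

### 2.3. Related Literature

Levine and Feizi (2021) and Gao et al. (2021) obtain guarantees against targeted poisoning by voting over parts of the training set. The closest work to ours is Hanneke et al. (2022), whose proper learner returns a halfspace that agrees with every nearly unanimous vote. That learner is deterministic and has no dependence on precision. Chornomaz et al. (2025) show that the optimal agnostic excess error is $\widetilde\Theta(\sqrt{d\eta})$, even with a public seed, when the learner is not required to be proper.

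Our methods are also related to differential privacy. Bun et al. (2023) use coupled sampling to convert private algorithms into replicable ones. The private halfspace learners of Beimel et al. (2019), Kaplan et al. (2020), and Nissim et al. (2025) depend very mildly on precision, but their sample bounds grow at least as fast as $d^{2.5}$. Dharangutte and Sanyal (2027) characterize private learning by the probability mass that a learner's output distributions share across all deletions of a small fraction of the data. We bound a quantity of this type for an explicit density, and, as in their algorithm, we take a minimum over deletions.

The ellipsoids below are regularized versions of those of Lewis (1978). Lee and Sidford (2019) apply Lewis weights to constraints rescaled by their slacks, as we do, but with a large exponent rather than a small one. The contraction argument in Lemma 6 is adapted from Cohen and Peng (2015).

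## 3. Bounds for Lewis Ellipsoids

Fix $\eta\in(0,1/2]$, $n\geq1/\eta$, $\rho\in(0,1/4]$, and a choice parameter $\gamma\in[\eta,1]$. Let

$$k=\lfloor\eta n\rfloor+1,\qquad K=\frac{400k}{\gamma},\qquad N=N_0\max\{d,\ \eta^{-2},\ \log(1/\rho)\},$$

$$\ell=\log N,\qquad\delta=\frac1{1000\,\ell},\qquad p=\delta^3,\qquad\beta=\frac{\delta^2}{16K}.$$

Here $N_0$ is a sufficiently large absolute constant. In particular, it ensures that $\ell/p\leq N$. The constants hidden in the bounds of Sections 3 and 4.1 do not depend on $N_0$.

Every dataset below has at most $n+k+1\leq KN$ elements. Throughout this section we fix one such dataset $S=\{a_i\}_i$, and sums over $i$ range over $S$.

### 3.1. The Ellipsoid at a Weight Vector

**Definition 2.** For $w\in\mathbb R^d$ and positive definite $Q$, let

$$r_i(w)=\max(|\langle a_i,w\rangle|,\rho),\qquad z_i(w,Q)=\Big(\frac{\|a_i\|_Q}{r_i(w)}\Big)^p,$$

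$$\Phi_S(w,Q)=D(Q)+\frac1K\sum_iz_i(w,Q),\qquad F_S(w)=\min_Q\Phi_S(w,Q).$$

We denote the minimizer by $\widehat Q_w$ and let $\hat z_i(w)=z_i(w,\widehat Q_w)$. The *excess above $t$* and the *ramp loss* are

$$G_w(t)=\frac1K\sum_i(\hat z_i(w)-t)_+,\qquad L_S(w)=\sum_i\min\big\{1,\ (1-\langle a_i,w\rangle/\rho)_+\big\}.$$

The ratio in $z_i$ compares the extent of the ellipsoid $\{w+Q^{1/2}u:\|u\|\leq1\}$ in direction $a_i$ with the distance from $w$ to the hyperplane $a_i^\perp$. Note that $0\leq F_S\leq N\rho^{-p}$, and that adding an example cannot decrease $F_S$. Also, $L_S(w)$ is an upper bound on the number of examples misclassified by $w$.

The following inequality is the source of our lower bounds on $\Phi_S$.

**Lemma 3.** *Let $Q,Q'$ be positive definite, let $\omega_i\geq0$, and define*

$$M=Q^{-1/2}Q'Q^{-1/2},\qquad u_i=\frac{Q^{1/2}a_i}{\|a_i\|_Q},\qquad s_i=\Big(\frac{\|a_i\|_{Q'}}{\|a_i\|_Q}\Big)^p,\qquad\Delta=Q+\frac pK\sum_i\omega_iu_iu_i^\top-I.$$

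*Then*

$$D(Q')+\frac1K\sum_i\omega_is_i\ \geq\ D(Q)+\frac1K\sum_i\omega_i\big(1+\psi(s_i)\big)+\frac12\operatorname{tr}(Q\psi(M))+\frac12\operatorname{tr}(\Delta\log M).$$

*Proof.* Since $\operatorname{tr}Q'=\operatorname{tr}(QM)$, we have

$$D(Q')-D(Q)=\tfrac12\operatorname{tr}(Q\psi(M))+\tfrac12\operatorname{tr}((Q-I)\log M).$$

Each $u_i$ is a unit vector and $s_i=(u_i^\top Mu_i)^{p/2}$, so Jensen's inequality gives

$$s_i=1+\psi(s_i)+\log s_i\geq1+\psi(s_i)+\tfrac p2\,u_i^\top(\log M)u_i.$$

Multiply this by $\omega_i/K$, sum over $i$, and add the first identity. ∎

**Lemma 4.** *The minimizer $\widehat Q_w$ exists, is unique, and is continuous in $w$. It satisfies $e^{-4N}I\preceq\widehat Q_w\preceq I$ and*

$$\widehat Q_w^{-1}=I+\frac pK\sum_i\hat z_i(w)\frac{a_ia_i^\top}{\|a_i\|^2_{\widehat Q_w}},\qquad\operatorname{tr}\widehat Q_w+\frac pK\sum_i\hat z_i(w)=d.\tag{1}$$

*Also, for any positive definite $Q$, with $M=\widehat Q_w^{-1/2}Q\widehat Q_w^{-1/2}$,*

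$$\Phi_S(w,Q)\geq F_S(w)+\frac1K\sum_i\hat z_i(w)\,\psi\Big(\frac{z_i(w,Q)}{\hat z_i(w)}\Big)+\frac12\operatorname{tr}\big(\widehat Q_w\psi(M)\big).\tag{2}$$

*Proof.* A minimizer exists because $D$ has compact sublevel sets. The first equation in (1) is the first-order condition. The second follows from multiplying it by $\widehat Q_w$ and taking traces.

With weights $\omega_i=\hat z_i(w)$, equation (1) says that $\Delta=0$ in Lemma 3, which gives (2). The last term of (2) is positive unless $M=I$, so the minimizer is unique.

By (1), $\widehat Q_w\preceq I$. Let $h\geq1$ be the largest eigenvalue of $\widehat Q_w^{-1}$. Since $\|a_i\|^2_{\widehat Q_w}\geq1/h$ and $|S|\leq KN$, equation (1) gives

$$h\leq1+pN\rho^{-p}h^{1-p/2}\leq N\rho^{-p}h^{1-p/2}.$$

Thus $\log h\leq2\ell/p+2\log(1/\rho)\leq4N$. Continuity follows because $\Phi_S$ is continuous and its minimizers are unique and lie in a fixed compact set. ∎

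Next we show that deleting examples has little effect when their total penalty is small.

**Lemma 5.** *For any $w$ and $R\subseteq S$,*

$$e^{F_{S\setminus R}(w)}\geq\big(1-16|R|/K-8G_w(2)\big)\,e^{F_S(w)}.$$

*Proof.* Let $Z=\frac1K\sum_{i\in R}\hat z_i(w)$, so that $Z\leq2|R|/K+G_w(2)$. The claim is trivial if $Z>1$. Otherwise, it suffices to show $\Phi_{S\setminus R}(w,Q)\geq F_S(w)-8Z$ for every $Q$.

Define $M,u_i,s_i$ as in Lemma 3 for the pair $(\widehat Q_w,Q)$. Let $\lambda$ be the largest eigenvalue of $M$, with unit eigenvector $\nu$, and let $m=\lambda^{p/2}$. Then $s_i\leq m$ for all $i$. If $X\geq0$ denotes the sum of the last two terms of (2), we have

$$\Phi_{S\setminus R}(w,Q)\geq F_S(w)+X-mZ.$$

This is enough when $m\leq8$. For $m>8$ we will show that $X\geq m\geq mZ$, using the fact that $\psi(s)\geq s/4$ for $s\geq4$.

Let $\theta_i=p\hat z_i(w)/K$. By (1), $\sum_i\theta_i\leq d$ and

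$$\nu^\top\widehat Q_w\nu+\sum_i\theta_i\langle u_i,\nu\rangle^2=1.$$

If $\nu^\top\widehat Q_w\nu\geq1/2$, then $X\geq\psi(\lambda)/4\geq\lambda/16\geq m^3/16\geq m$.

Otherwise, the indices with $\langle u_i,\nu\rangle^2\geq1/(4d)$ have total weight $\sum\theta_i\geq1/4$. Each of these indices satisfies $s_i\geq m(4d)^{-p/2}\geq m/2\geq4$. Therefore $X\geq\frac1{4p}\cdot\frac m8\geq m$. ∎

### 3.2. Truncated Ellipsoids

The matrix $\widehat Q_w$ changes rapidly as $w$ approaches a hyperplane $a_i^\perp$. This subsection defines a larger ellipsoid that changes slowly, by truncating the weights in (1). It is only used in the analysis.

Fix $\tau\in[1,2]$, let $\Lambda=\tau^{1/p}$ and $\kappa=N^{-4}$, and define

$$\Psi_v(H)=I+\frac pK\sum_i\min\{z_i(v,H^{-1}),\tau\}\,\frac{a_ia_i^\top}{\|a_i\|^2_{H^{-1}}}.$$

We will use two classical facts. First, the positive definite matrices are complete under the metric

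$$d_T(A,B)=\min\{t\geq0:e^{-t}A\preceq B\preceq e^tA\}$$

(Thompson, 1963). Second, the Löwner–Heinz inequality states that $0\preceq A\preceq B$ implies $A^{1-\kappa}\preceq B^{1-\kappa}$.

**Lemma 6.** *The map $H\mapsto\Psi_v(H)^{1-\kappa}$ is a $(1-\kappa)$-contraction under $d_T$. Let $H_v$ be its fixed point, $Q_v=H_v^{-1}$, and $\omega_i(v)=\min\{z_i(v,Q_v),\tau\}$. Then $\widehat Q_v\preceq Q_v\preceq I$,*

$$\frac1K\sum_i\omega_i(v)\leq\frac1K\sum_i\hat z_i(v)+\frac8N,\tag{3}$$

*and*

$$F_S(v)\geq D(Q_v)+\frac1K\sum_i\omega_i(v)-\frac{16}N.\tag{4}$$

*Proof.* As a function of $\sigma=\|a_i\|_{H^{-1}}$, the coefficient of $a_ia_i^\top$ in $\Psi_v(H)$ is proportional to $\min\{(\sigma/r_i(v))^p,\tau\}/\sigma^2$. This function is decreasing, and its numerator is nondecreasing. Thus, for $t\geq0$, $H'\preceq e^tH$ implies $\Psi_v(H')\preceq e^t\Psi_v(H)$. The Löwner–Heinz inequality now shows that the map in the statement is monotone and is a $(1-\kappa)$-contraction.

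Let $\widehat H=\widehat Q_v^{-1}$. By (1), $\Psi_v(\widehat H)^{1-\kappa}\preceq\Psi_v(\widehat H)\preceq\widehat H$. Iterating the map from $\widehat H$ gives $I\preceq H_v\preceq\widehat H$. It follows that $P=\Psi_v(H_v)$ satisfies $I\preceq P\preceq\widehat H\preceq e^{4N}I$.

Now apply Lemma 3 with $Q=Q_v$, $Q'=\widehat Q_v$, and the weights $\omega_i(v)$. Since $H_v=P^{1-\kappa}$, we have $\Delta=P^\kappa-I$, and so $0\preceq\Delta\preceq8N^{-3}I$. Taking the trace of $\Delta$, and using (1) and $\operatorname{tr}Q_v\geq\operatorname{tr}\widehat Q_v$, gives

$$\frac pK\sum_i\omega_i(v)\leq\frac pK\sum_i\hat z_i(v)+8dN^{-3}.$$

This implies (3) because $d/p\leq N^2$.

Lastly, $e^{-4N}I\preceq M\preceq I$, so $\frac12|\operatorname{tr}(\Delta\log M)|\leq16/N$. Since $\omega_i(v)s_i\leq\hat z_i(v)$, the left-hand side in Lemma 3 is at most $F_S(v)$. This proves (4). ∎

Define the *cell* of $v$ and the set of *truncated indices* by

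$$C_v=\{w:\|w-v\|_{H_v}\leq N^{-8}/\Lambda\},\qquad J_v=\{i:\omega_i(v)=\tau\}.$$

**Lemma 7.** *If $w\in C_v$, then*

1. *$d_T(H_w,H_v)\leq2N^{-4}$, and $\omega_i(w)\geq\omega_i(v)-4N^{-4}$ for all $i$;*
2. *$z_i(w,Q_v)\leq\omega_i(v)+4N^{-8}$ for all $i\notin J_v$;*
3. *$|L_S(w)-L_S(v)|\leq|J_v|+K/N$.*

*Proof.* Let $\xi=N^{-8}$ and $\sigma_i=\|a_i\|_{Q_v}$. By the Cauchy–Schwarz inequality, $|\langle a_i,w-v\rangle|\leq\xi\sigma_i/\Lambda$. Note that

$$\min\{z_i(w,Q_v),\tau\}=\Big(\frac{\sigma_i}{\max\{r_i(w),\sigma_i/\Lambda\}}\Big)^p.$$

The denominator is within a factor $1\pm\xi$ of its value at $v$, so this weight is within a factor $e^{\pm2\xi}$ of $\omega_i(v)$. Therefore $d_T(\Psi_w(H_v)^{1-\kappa},H_v)\leq2\xi$, and the contraction property gives $d_T(H_w,H_v)\leq2\xi/\kappa=2N^{-4}$. It follows that $\omega_i(w)\geq e^{-2\xi-N^{-4}}\omega_i(v)$. Since $\omega_i(v)\leq2$, this proves the first claim.

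If $i\notin J_v$, then $r_i(v)>\sigma_i/\Lambda$, and so $|\langle a_i,w-v\rangle|\leq\xi r_i(v)$. This gives $z_i(w,Q_v)\leq(1-\xi)^{-p}\omega_i(v)$, which implies the second claim.

For the same indices, the ramp loss of $a_i$ is unchanged if $|\langle a_i,v\rangle|\geq2\rho$, and it changes by at most $2\xi$ otherwise. The third claim follows because $2\xi|S|\leq K/N$. ∎

### 3.3. Shrinking an Ellipsoid

The next lemma is the source of our upper bounds on $F_S$. It shrinks a given ellipsoid until its penalties at $w$ are controlled, and it shows that this costs little volume on average over $w$.

**Lemma 8.** *For positive definite $Q\preceq I$ and $\zeta\in(0,1]$, let*

$$V(Q,w)=\sum_{B\subseteq S}\operatorname{vol}(b_i:i\in B),\qquad\text{where }b_i=\frac{\zeta\,Q^{1/2}a_i}{KN^3\,r_i(w)}.$$

*For each $w$, there is a positive definite $\widetilde Q\preceq Q$ such that*

$$D(\widetilde Q)\leq D(Q)+\log V(Q,w),\qquad\sum_i\frac{\|a_i\|_{\widetilde Q}}{r_i(w)}\leq\frac{KN^4}\zeta.\tag{5}$$

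*Also, for each $v\in\mathbb R^d$,*

$$\mathbb E\,V(Q,\,v+\zeta Q^{1/2}U)\leq e^{2/N}.\tag{6}$$

*Proof.* Let $A$ minimize $D(A)+\sum_i\|b_i\|_A$ over positive definite matrices, and let $e_i=\|b_i\|_A$. The first-order condition is

$$A^{-1}=I+\sum_ib_ib_i^\top/e_i.$$

Thus $A\preceq I$ and $\sum_ie_i=d-\operatorname{tr}A\leq N$.

All singular values of $A^{-1/2}$ are at least one, so this matrix expands volumes of any dimension by at most its determinant. Together with Hadamard's inequality, this gives

$$\operatorname{vol}(b_i:i\in B)\leq(\det A)^{-1/2}\prod_{i\in B}e_i.$$

By the Cauchy–Binet formula,

$$(\det A)^{-1}=\sum_B\frac{\operatorname{vol}(b_i:i\in B)^2}{\prod_{i\in B}e_i}\leq(\det A)^{-1/2}\,V(Q,w).$$

Hence $\widetilde Q=Q^{1/2}AQ^{1/2}$ satisfies (5).

To prove (6), let $c_i=\zeta Q^{1/2}a_i$, which has norm at most one. Fix a set $B$ for which these vectors are linearly independent, since all other sets contribute zero. Express $U$ in an orthonormal basis that begins with their Gram–Schmidt orthogonalization, and let $h_j\in(0,1]$ be the successive heights. Then $\operatorname{vol}(c_i:i\in B)=\prod_jh_j$. For the $j$th element $i$ of $B$,

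$$\langle a_i,v+\zeta Q^{1/2}U\rangle=h_j(U_j+t_j),$$

where $t_j$ depends only on $U_1,\dots,U_{j-1}$.

The logarithm of $\varphi$ is 1-Lipschitz, and marginalizing and conditioning preserve this property. A density on $\mathbb R$ with this property is bounded by $1/2$. Therefore

$$\mathbb E\Big[\frac{h_j}{\max(h_j|U_j+t_j|,\rho)}\ \Big|\ U_1,\dots,U_{j-1}\Big]\leq1+\frac12\int_{-1}^1\frac{dt}{\max(|t|,\rho)}=2+\log(1/\rho)\leq2N.$$

Integrating out the coordinates in reverse order shows that the term for $B$ has expectation at most $(2/(KN^2))^{|B|}$. Summing over $B$ gives $(1+2/(KN^2))^{|S|}\leq e^{2/N}$. ∎

## 4. A Proper Learner for Halfspaces

The next two subsections analyze the exponential mechanism on an uncorrupted dataset and then use it to define the learner.

### 4.1. The Exponential Mechanism

For a dataset $S$, let

$$f_S(w)=\exp\big(F_S(w)-\beta L_S(w)\big),$$

and let $\pi_S$ be the distribution with density proportional to $f_S\varphi$. By Lemma 5, this density is insensitive to deletions wherever $G_w(2)$ is small. The following theorem shows that this is the typical case.

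**Theorem 1.** *For every dataset $S$ with $|S|\leq KN$, we have $\mathbb E_{w\sim\pi_S}\,G_w(2)=O(\ell/N)$.*

*Proof.* Fix $t\in[1,2/(1+\delta)]$. We will show that

$$\mathbb E_{\pi_S}G_w\big((1+\delta)^3t\big)\leq\tfrac12\,\mathbb E_{\pi_S}G_w(t)+O(\ell/N).\tag{7}$$

We use the truncated ellipsoids with $\tau=(1+\delta)t$, and Lemma 8 with $\zeta=N^{-10}/\Lambda$. Let $w\in C_v$.

First, we bound the number of truncated indices. Since $Q_w\succeq\widehat Q_w$ and $\tau\geq t$, the difference $\omega_i(w)-\min\{\hat z_i(w),t\}$ is nonnegative for all $i$. For $i\in J_v$, Lemma 7 shows that it is at least $\tau-4N^{-4}-t\geq\delta/2$. Summing over $i$ and using (3) at $w$ gives

$$\frac\delta2\cdot\frac{|J_v|}K\leq G_w(t)+\frac8N.\tag{8}$$

Second, we compare $f_S(w)$ with $f_S(v)$. Let $\widetilde Q\preceq Q_v$ be the matrix that Lemma 8 provides for $(Q_v,w)$, and let $\tilde z_i=z_i(w,\widetilde Q)$. Let $x_0=N^5/\zeta=\Lambda N^{15}$ and

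$$\tau_1=x_0^p=\tau\exp(0.015\,\delta^2).$$

Then $\tau_1-\tau\leq\delta^2/16$, and in particular $\tau_1\leq(1+\delta)\tau\leq3$. For all $x\geq0$ we have $(x^p-\tau_1)_+\leq\tau_1x/x_0$, so (5) implies

$$\frac1K\sum_i(\tilde z_i-\tau_1)_+\leq\frac3N.\tag{9}$$

For $i\in J_v$, we have $\tilde z_i\leq\omega_i(v)+\delta^2/16+(\tilde z_i-\tau_1)_+$. For $i\notin J_v$, Lemma 7 gives $\tilde z_i\leq z_i(w,Q_v)\leq\omega_i(v)+4N^{-8}$. Combining these bounds with (4), (5), and (9), we have

$$\Phi_S(w,\widetilde Q)\leq F_S(v)+\log V(Q_v,w)+\frac{\delta^2}{16}\cdot\frac{|J_v|}K+O(1/N).\tag{10}$$

For a lower bound on the same quantity, note that $\psi((1+\delta)s)\geq0$ implies

$$\psi(s)\geq\log(1+\delta)-\delta s\geq\delta\Big(\frac1{1+\delta}-s\Big).$$

Since $\psi$ is also nonnegative, writing $\hat z_i=\hat z_i(w)$ gives

$$\hat z_i\,\psi(\tilde z_i/\hat z_i)\geq\delta\Big(\frac{\hat z_i}{1+\delta}-\tilde z_i\Big)_+\geq\frac\delta{1+\delta}\big(\hat z_i-(1+\delta)\tau_1\big)_+-\delta(\tilde z_i-\tau_1)_+.$$

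Thus (2), (9), and $(1+\delta)\tau_1\leq(1+\delta)^3t$ imply

$$\Phi_S(w,\widetilde Q)\geq F_S(w)+\frac\delta2G_w\big((1+\delta)^3t\big)-O(1/N).\tag{11}$$

Lemma 7 and the definition of $\beta$ also give

$$\beta L_S(v)\leq\beta L_S(w)+\frac{\delta^2}{16}\cdot\frac{|J_v|}K+O(1/N).$$

Also, $\varphi(w)\leq e^{1/N}\varphi(v)$, because $\|w-v\|\leq\|w-v\|_{H_v}\leq N^{-8}$. Let

$$Y(w)=\frac\delta2G_w\big((1+\delta)^3t\big)-\frac\delta4G_w(t).$$

Combining the last two bounds with (10) and (11), and then using (8) to bound $\delta^2|J_v|/(8K)$, we obtain

$$f_S(w)\varphi(w)\,e^{Y(w)}\leq e^{O(1/N)}f_S(v)\varphi(v)\,V(Q_v,w)\qquad\text{for all }w\in C_v.\tag{12}$$

Third, we average (12) over the cells. Let

$$q(v,w)=\zeta^{-d}(\det H_v)^{1/2}\,\varphi\big(H_v^{1/2}(w-v)/\zeta\big),$$

which is the density of $v+\zeta Q_v^{1/2}U$ at $w$. This function is continuous by Lemma 7. Note that $w\in C_v$ if and only if $\|w-v\|_{H_v}\leq\zeta N^2$.

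Fix $w$, and suppose that $\|v-w\|_{H_w}\leq\zeta N^2/2$. Then $v\in C_w$, so $d_T(H_v,H_w)\leq2N^{-4}$. This implies

$$\|w-v\|_{H_v}\leq\|w-v\|_{H_w}+\zeta N^{-2},\qquad(\det H_v)^{1/2}\geq e^{-N^{-3}}(\det H_w)^{1/2}.$$

Hence $w\in C_v$ and $q(v,w)\geq e^{-2/N^2}q(w,v)$. By Markov's inequality,

$$\int\mathbf 1\{w\in C_v\}\,q(v,w)\,dv\geq e^{-2/N^2}\,\mathbb P(\|U\|\leq N^2/2)\geq1-O(1/N).$$

Now multiply (12) by $\mathbf 1\{w\in C_v\}q(v,w)$ and integrate over both variables. We use the last display on the left-hand side and (6) on the right-hand side. The result is

$$\int f_S\,\varphi\,e^Y\leq e^{O(1/N)}\int f_S\,\varphi.$$

By Jensen's inequality, $\mathbb E_{\pi_S}Y\leq O(1/N)$. Dividing by $\delta/2$ proves (7).

Lastly, (1) gives $G_w(1)\leq d/p\leq N^2$. Starting from $t=1$, we apply (7) a total of $\lceil3\log_2N\rceil\leq5\ell$ times. All thresholds are at most $(1+\delta)^{15\ell}\leq e^{0.015}<2/(1+\delta)$, so each application is valid. Since $G_w$ is nonincreasing, we conclude that $\mathbb E_{\pi_S}G_w(2)\leq N^2\cdot N^{-3}+O(\ell/N)$. ∎

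The next lemma bounds the loss of a draw from $\pi_S$.

**Lemma 9.** *For every dataset $S$ with $|S|\leq KN$ and every unit vector $v$,*

$$\mathbb E_{w\sim\pi_S}L_S(w)\leq L_S(v)+O(dK\ell^6).$$

*Proof.* We start by bounding the total mass of the prior. Apply Lemma 8 with $Q=I$ and $\zeta=1$, and let $\varepsilon=N^{-4/p}$. Since $x^p\leq1+x$, (5) gives

$$F_S(w)\leq\Phi_S(w,\varepsilon^2\widetilde Q)\leq\log V(I,w)+d\log(1/\varepsilon)+\varepsilon^p(N+N^4).$$

By (6), applied at the origin, $\int e^{F_S}\varphi\leq\exp(O(d\ell/p))$.

Next, use the truncated ellipsoids with $\tau=1$. By (1) and (3), $|J_v|\leq2dK/p$. For $w\in C_v$, Lemma 7 and (4) imply

$$\beta L_S(w)\leq\beta L_S(v)+O(d/p),\qquad F_S(w)\geq D(Q_w)-\frac{16}N\geq\tfrac12\log\det H_v-O(d).$$

The cell $C_v$ has volume $c_dN^{-8d}(\det H_v)^{-1/2}$, and $\varphi\geq e^{-2}/(d!\,c_d)$ on this cell. The determinants cancel, so

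$$\int f_S\,\varphi\geq\exp\big(-\beta L_S(v)-O(d\ell/p)\big).$$

By Jensen's inequality,

$$\exp\big(\beta\,\mathbb E_{\pi_S}L_S\big)\leq\mathbb E_{\pi_S}e^{\beta L_S}=\frac{\int e^{F_S}\varphi}{\int f_S\,\varphi}\leq\exp\big(\beta L_S(v)+O(d\ell/p)\big).$$

The result follows because $\ell/(p\beta)=O(K\ell^6)$. ∎

### 4.2. The Learner and Its Adversarial Risk

An adversary can greatly increase $F_S(w)$ by inserting examples whose hyperplanes pass through $w$. Algorithm 1 prevents this by minimizing over deletions, separately for each $w$.

> **Algorithm 1: LewisHalfspace**
>
> **input:** a dataset $S'$, the parameters $(n,\eta,\rho,\gamma)$, and the seed $(W_j,T_j)_{j\geq1}$
>
> 1. Define $k,K,p,\beta$ as in Section 3.
> 2. Define $\displaystyle g_{S'}(w)=\exp\Big(\min_{R\subseteq S',\,|R|\leq k}F_{S'\setminus R}(w)-\beta L_{S'}(w)\Big)$.
>
> **return** the halfspace with weight vector $\operatorname{Sel}(g_{S'})$

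Our first guarantee does not assume that the data are drawn from a distribution.

**Theorem 2.** *Let $|S|\leq n+1$. There is a set $\mathcal W(S)$, depending only on $S$ and the seed, that contains the output of Algorithm 1 on every dataset that is $k$-close to $S$. It satisfies $\mathbb E|\mathcal W(S)|\leq1+\gamma$ and, for every unit vector $v$,*

$$\mathbb E\sum_{w\in\mathcal W(S)}L_S(w)\leq(1+\gamma)L_S(v)+O(dK\ell^6).$$

*Proof.* Let

$$g_+(w)=e^{\beta k}f_S(w),\qquad g_-(w)=e^{-\beta k}\exp\Big(\min_{R\subseteq S,\,|R|\leq2k}F_{S\setminus R}(w)-\beta L_S(w)\Big).$$

Suppose $S'$ is $k$-close to $S$. Then $|L_{S'}-L_S|\leq k$. Choosing $R=S'\setminus S$ in the definition of $g_{S'}$ leaves a subset of $S$, so $g_{S'}\leq g_+$. Any choice of $R$ in that definition retains all but at most $2k$ elements of $S$, so $g_{S'}\geq g_-$. We may therefore define $\mathcal W(S)$ as the set in Lemma 2.

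Lemma 5 and Theorem 1 imply

$$\frac{\int g_-\varphi}{\int g_+\varphi}\geq e^{-2\beta k}\Big(1-\frac{32k}K-O(\ell/N)\Big).$$

Here $32k/K=0.08\gamma$ and $2\beta k\leq0.01\gamma$. Since $N\geq N_0/\gamma^2$, the last term is at most $0.1\gamma$ for sufficiently large $N_0$. Thus the ratio is at least $1-\gamma/5\geq1/(1+\gamma)$. Lemma 2 now gives

$$\mathbb E\sum_{w\in\mathcal W(S)}h(w)\leq(1+\gamma)\,\mathbb E_{\pi_S}h$$

for every measurable $h\geq0$. The two claims follow from taking $h=1$ and $h=L_S$, and using Lemma 9. ∎

**Remark 1.** The set $\mathcal W(S)$ is nonempty, so it is a singleton with probability at least $1-\gamma$. On this event, no replacement of $k$ examples changes the output at all.

**Theorem 3.** *Let $\eta\in(0,1/2]$, $n\geq1/\eta$, $\rho\in(0,1/4]$, and $\gamma\in[\eta,1]$. For every distribution $\mathcal D$, the adversarial risk of Algorithm 1 is at most*

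$$(1+\gamma)\,\mathrm{OPT}_\rho(\mathcal D)+O\left(\frac{d\eta}\gamma\Big(\log\frac d\eta+\log\log\frac1\rho\Big)^6\right).$$

*Proof.* Let $S=\{a_1,\dots,a_{n+1}\}$ consist of independent draws from $\mathcal D$. For each $i$, view $a_i$ as the test point and the other $n$ examples as the training set. Every corruption of this training set is $k$-close to $S$, because $k=\lfloor\eta n\rfloor+1$. Thus, an attack on $a_i$ can only succeed if $\langle a_i,w\rangle\leq0$ for some $w\in\mathcal W(S)$.

The number of such indices $i$ is at most $\sum_{w\in\mathcal W(S)}L_S(w)$. By averaging over $i$ and using Theorem 2, the adversarial risk is at most

$$(1+\gamma)\frac{\mathbb E\,L_S(v)}{n+1}+O\Big(\frac{dK\ell^6}{n+1}\Big)$$

for any fixed unit vector $v$. We have $\mathbb E\,L_S(v)\leq(n+1)\,\mathbb P(\langle a,v\rangle<\rho)$, $K\leq800\eta n/\gamma$, and $\ell=O(\log(d/\eta)+\log\log(1/\rho))$. Taking the infimum over $v$ proves the result. ∎

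The final result removes the margin parameter for data of finite precision.

**Corollary 1.** *Let $d\geq2$, $b\geq1$, $\eta\in(0,1/2]$, and $n\geq1/\eta$, and set $\rho=(2^b\sqrt d)^{-(d+2)}$. Let $\mathcal D$ be any distribution on $\mathcal X_b\times\{-1,1\}$, and let $\mathrm{OPT}$ be the least error of a halfspace under $\mathcal D$.*

1. *With $\gamma=1$, the adversarial risk of Algorithm 1 is at most $2\,\mathrm{OPT}+O(d\eta\log^6(db/\eta))$.*
2. *With $\gamma=\min\{1,\ell^3\sqrt{d\eta}\}$, it is at most $\mathrm{OPT}+O(\sqrt{d\eta}\,\log^3(db/\eta))$.*

*Proof.* Lemma 1 implies $\mathrm{OPT}_\rho(\mathcal D)\leq\mathrm{OPT}$, and we have $\ell=O(\log(db/\eta))$. Both claims now follow from Theorem 3, after noting that the second is trivial when $\ell^3\sqrt{d\eta}\geq1$. ∎

**Remark 2.** Halfspaces on $\mathcal X_b$ have VC dimension $d$. Thus, up to logarithmic factors, the first bound matches the realizable lower bound of Hanneke et al. (2022), and the second matches the agnostic lower bound of Chornomaz et al. (2025). Both lower bounds also hold for improper learners. Note that the examples inserted by the adversary need not lie in $\mathcal X_b$.

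## 5. Discussion

This paper shows that, for halfspaces on data of finite precision, requiring a proper learner costs only logarithmic factors under targeted poisoning. The realizable bound improves from $O(d^3\eta)$ to $\widetilde O(d\eta)$. This holds even if the number of bits per feature is quasi-polynomial in $d/\eta$.

Several questions remain. First, we do not know whether the term $\log\log(1/\rho)$ can be removed, so our results do not determine the worst-case rate over all distributions on $\mathbb R^d$. Second, our proof relies on the public seed, and it does not determine the optimal rate for deterministic proper learners. Third, we do not know whether the realizable rate can be attained in polynomial time.

## References

Beimel, A., Moran, S., Nissim, K., and Stemmer, U. (2019). Private center points and learning of halfspaces. *Conference on Learning Theory*.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. (2023). Stability is stable: Connections between replicability, privacy, and adaptive generalization. *Symposium on Theory of Computing*.

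Chornomaz, B., Koren, Y., Moran, S., and Waknine, T. (2025). Agnostic learning under targeted poisoning: Optimal rates and the role of randomness. arXiv preprint.

Cohen, M. B. and Peng, R. (2015). $\ell_p$ row sampling by Lewis weights. *Symposium on Theory of Computing*.

Dharangutte, P. and Sanyal, A. (2027). The sample complexity of private PAC learning. arXiv:2612.50950.

Gao, J., Karbasi, A., and Mahmoody, M. (2021). Learning and certification under instance-targeted poisoning. *Uncertainty in Artificial Intelligence*.

Hanneke, S., Karbasi, A., Mahmoody, M., Mehalel, I., and Moran, S. (2022). On optimal learning under targeted data poisoning. *Advances in Neural Information Processing Systems*.

Håstad, J. (1994). On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3).

Kaplan, H., Mansour, Y., Stemmer, U., and Tsfadia, E. (2020). Private learning of halfspaces: Simplifying the construction and reducing the sample complexity. *Advances in Neural Information Processing Systems*.

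Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Lee, Y. T. and Sidford, A. (2019). Solving linear programs with $\sqrt{\mathrm{rank}}$ linear system solves. arXiv:1910.08033.

Levine, A. and Feizi, S. (2021). Deep partition aggregation: Provable defenses against general poisoning attacks. *International Conference on Learning Representations*.

Lewis, D. R. (1978). Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63(2).

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 64(11).

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *Symposium on Foundations of Computer Science*.

Nissim, K., Tsfadia, E., and Yan, C. (2025). Differentially private quasi-concave optimization: Bypassing the lower bound and application to geometric problems. arXiv:2504.19001.

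Thompson, A. C. (1963). On certain contraction mappings in a partially ordered vector space. *Proceedings of the American Mathematical Society*, 14(3).
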